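# The Critical Attack Strength of Two-Layer ReLU Networks on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical attack strength $\epsilon^*$ is the largest strength at which the minimized adversarial training loss stays below the clean testing loss. We determine how it depends on the architecture for $\mathcal L_\infty$ attacks on $n$ standard Gaussian samples in dimension $d$, with $n$ and $d$ polynomially related, under square or logistic loss. For two-layer ReLU networks with unrestricted weights and any width between $2n$ and $\exp(d^{o(1)})$, the minimized loss jumps from zero to that of the best constant predictor at $(1+o(1))\sqrt{(\log d)/2}$. Three-layer networks of polynomial width move the jump to $(1+o(1))\sqrt{\log d}$, which no continuous model can exceed. For two-layer networks of unlimited width and path norm at most $W$, where $\log^3 d\le\log W\le\min(n,d)^{1/20}$, the transition occurs at $\sqrt{(\log d)/2}+\Theta(\sqrt{\log\log W})$.

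## 1 Introduction

Adversarial training fits a model to the worst perturbation of each sample. It resembles clean training when the attack is weak, and often performs much worse when the attack is strong. Xing et al. (2022) describe this change as a phase transition. They define a critical strength $\epsilon^*$ by comparing the adversarial training loss with the clean testing loss, and study its order for linear regression and for networks that are approximately linear.

Their experiments show that architecture affects $\epsilon^*$ unevenly. Widening a small MNIST network raises it, whereas a tenfold widening on CIFAR-10 leaves it unchanged. They leave a theory of this dependence as an open direction.

Existing capacity bounds do not supply such a theory. Arguments that count parameters, such as the law of robustness (Bubeck and Sellke, 2021), stop being restrictive once the model has about $nd$ parameters. One might therefore expect a much wider network to tolerate every attack that keeps the samples apart. We show that this expectation fails under the standard Gaussian design.

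**Contributions** We consider $\mathcal L_\infty$ attacks, with $n$ and $d$ polynomially related.

- *An exact critical point.* On Gaussian data, two-layer ReLU networks pass from perfect robust fitting to the performance of a constant at $\sqrt{(\log d)/2}$. To first order, this point is the same for all widths from $2n$ to $\exp(d^{o(1)})$, with no bound on the weights. A third layer multiplies it by $\sqrt2$, which is optimal (Theorem 1).
- *The return on size.* A path norm budget $W$ raises the two-layer threshold by $\Theta(\sqrt{\log\log W})$, for budgets ranging from quasi-polynomial to stretched exponential (Theorem 2).
- *Deterministic lower bounds.* Both results follow from bounds for arbitrary data in which each coordinate is rarely large and all entries stay below $2\epsilon$ by a margin (Theorems 3 and 4).

Our results concern the minimized training loss, through which $\epsilon^*$ is defined. The negative statements therefore hold for every optimizer. The positive statements construct networks and make no claim about the trajectory of SGD.

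## 2 Other Related Works

**Adversarial Training** Javanmard et al. (2020) give precise asymptotics for linear models. Gao et al. (2019) and Zhang et al. (2020) prove convergence results for wide networks. Bubeck et al. (2021), Bubeck and Sellke (2021) and Shmalo (2026) relate the Lipschitz constant of an interpolator of random data to its size. Robust memorization of worst-case data is studied by Li et al. (2022), Yu et al. (2024), Egosi et al. (2025) and Kim et al. (2025). Our three-layer construction is of the kind used in that literature. We know of no earlier superpolynomial width bound for robustly fitting polynomially many Gaussian samples.

**Depth Separation** Eldan and Shamir (2016), Daniely (2017), Safran et al. (2024) and Parkinson et al. (2024) separate two layers from three. For recent developments, see Safran (2026) and arXiv:2612.41251. These results concern the approximation of specially designed targets. Theorem 1 applies to random inputs with essentially arbitrary labels, and Theorem 3 constrains only the sign of the network.

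**Proof Techniques** Lemma 2 is the symmetrization argument of Minsky and Papert (1969) and Nisan and Szegedy (1994). Its iteration in Theorem 4 is due to Beigel (1994). Our random restrictions follow the spirit of Håstad (1986), and the decision tree in Theorem 4 resembles the regularity lemma of Diakonikolas et al. (2010). Lemma 4 quantifies the familiar fact that kinks on different hyperplanes cannot cancel, which Shmalo (2026) also exploits.

## 3 Adversarial Training

Let $\mathcal B(x)=\{x':\|x'-x\|_\infty\le\epsilon\}$ and $\mathcal B_i=\mathcal B(x_i)$. For a class $\mathcal F$ of continuous models, define
$$
\widehat R(f,\epsilon)=\frac1n\sum_{i=1}^n\max_{x\in\mathcal B_i}l(f(x),y_i),\qquad
\widehat R_{\mathcal F}(\epsilon)=\inf_{f\in\mathcal F}\widehat R(f,\epsilon).
$$
Both are nondecreasing in $\epsilon$. Write $\widehat R_{\rm const}=\inf_c\frac1n\sum_i l(c,y_i)$.

A two-layer network of width $m$ and its path norm are
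$$
f(x)=a_0+\sum_{j=1}^m a_j(w_j^\top x+b_j)_+,\qquad \|f\|=\sum_{j=1}^m|a_j|\,\|w_j\|_1 .
$$
Let $\mathcal F_m$ be the class of width $m$ with arbitrary real weights. Let $\mathcal N_W$ be the class of arbitrary width with $\|f\|\le W$.

**Assumption 1.** The $x_i$ are i.i.d. $N(0,I_d)$, with $d\to\infty$ and $d^{1/a}\le n\le d^a$ for a constant $a\ge1$. Either $l$ is the logistic loss and $y_i\in\{\pm1\}$, or $l$ is the square loss and $\frac1n\sum_i y_i^4$ is bounded by a constant with probability tending to 1.

The labels may depend on the inputs in any way. In particular, Gaussian linear regression is included.

Following Xing et al. (2022), let $R^*$ be the clean testing loss of a clean-trained model, and set
$$
\epsilon^*(\mathcal F)=\sup\{\epsilon:\widehat R_{\mathcal F}(\epsilon)\le R^*\}.
$$
Statements about $\epsilon^*$ assume that $\kappa\le R^*\le\widehat R_{\rm const}-\kappa$ with probability tending to 1, for a constant $\kappa>0$. That is, clean training is imperfect but better than a constant.

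## 4 Phase Transition under Gaussian Design

Define
$$
\epsilon_2=\sqrt{(\log d)/2},\qquad \epsilon_3=\sqrt{\log d}.
$$

**Width and Depth** The first theorem locates the transition at each depth.

**Theorem 1.** *Under Assumption 1, fix $\theta\in(0,1)$. There is $c=c(\theta,a)>0$ such that the following hold with probability tending to 1.*

1. *If $\epsilon\le(1-\theta)\epsilon_2$, then $\widehat R_{\mathcal F_{2n}}(\epsilon)=0$.*
2. *If $\epsilon\ge(1+\theta)\epsilon_2$ and $m\le\exp(d^c)$, then every $f\in\mathcal F_m$ has a level set that meets all but $o(n)$ of the balls $\mathcal B_i$, and $\widehat R_{\mathcal F_m}(\epsilon)=\widehat R_{\rm const}-o(1)$.*
3. *If $\epsilon\le(1-\theta)\epsilon_3$, three-layer ReLU networks of width $2nd$ have minimized loss $0$. If $\epsilon\ge(1+\theta)\epsilon_3$, every continuous $f$ has $\widehat R(f,\epsilon)\ge\widehat R_{\rm const}-o(1)$.*

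*Consequently, $\epsilon^*(\mathcal F_m)/\epsilon_2\to1$ in probability whenever $2n\le m\le\exp(d^{o(1)})$. For three-layer networks of width at least $2nd$, $\epsilon^*/\epsilon_3\to1$ in probability.*

At any fixed multiple of $\sqrt{\log d}$ strictly between $\epsilon_2$ and $\epsilon_3$, the balls are pairwise disjoint. The attacker can nevertheless force one common output on almost all samples, against every two-layer network in this range of widths.

**Size of the Weights** The second theorem measures what a larger network gains.

**Theorem 2.** *Under Assumption 1, let $\log^3d\le\log W\le\min(n,d)^{1/20}$. With probability tending to 1,*
$$
\widehat R_{\mathcal N_W}(\epsilon)=
\begin{cases}
o(1),&\epsilon\le\epsilon_2+\tfrac15\sqrt{\log\log W},\\[2pt]
\widehat R_{\rm const}-o(1),&\epsilon\ge\epsilon_2+9\sqrt{\log\log W}.
\end{cases}
$$
*Thus $\epsilon^*(\mathcal N_W)=\epsilon_2+\Theta(\sqrt{\log\log W})$. The first case is attained by networks whose width is also at most $W$.*

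All proofs are in the appendix.

**Remark 1.** The upper limit $\exp(d^{o(1)})$ in Theorem 1 is optimal. By Theorem 2, width $\exp(d^c)$ for any fixed $c>0$ already raises $\epsilon^*$ by a constant factor.

**Remark 2.** Part 2 of Theorem 1 and the second case of Theorem 2 use only the marginal law of each coordinate. They remain true for $N(0,\Sigma)$ with any $\Sigma$ having unit diagonal.

## 5 Lower Bounds for General Data

Let $0<\eta\le\epsilon/2$. Say that $x$ is *large* at coordinate $k$ if $|x_k|>\eta$. A nonempty finite set $I\subset\mathbb R^d$ is *$(p,\eta)$-sparse* if

- $\|x\|_\infty\le2\epsilon-3\eta$ for all $x\in I$, and
- at each coordinate, at most a fraction $p$ of the points of $I$ are large.

**Theorem 3.** *For all $\beta,\gamma>0$ there is $c>0$ such that the following holds for large $d$. Let $I_+,I_-$ be $(d^{-\beta},\eta)$-sparse, with $\eta\ge\gamma\epsilon$. If a two-layer network satisfies $\pm f>0$ on $\mathcal B(x)$ for every $x\in I_\pm$, then its width exceeds $\exp(d^c)$.*

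**Theorem 4.** *There is an absolute constant $C$ such that the following holds for every integer $\mu\ge\max(C,\log d)$. Let $I_+,I_-$ be $(p,\eta)$-sparse, with $p\le(\eta/\epsilon)^2/(C\mu^{12})$. If a two-layer network satisfies $\pm f\ge1$ on $\mathcal B(x)$ for every $x\in I_\pm$, then $2\epsilon\|f\|>e^\mu$.*

**Intuition** Take a point of the cube $[-(\epsilon-2\eta),\epsilon-2\eta]^d$. Overwriting the coordinates at which a sample is large moves the point into that sample's ball and keeps it in the cube. The attacker can therefore overwrite with many samples in succession, and the network must report the label of the last one. For randomly chosen samples, a smoothed two-layer network is close to a low-degree polynomial in the attacker's choices, which makes this task difficult.

Unrestricted weights create an additional problem, since the approximation error of one huge neuron can exceed the output. Lemma 6 resolves it by finding a slice on which the larger components of the network are exactly affine and the next component is visible in the output.

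## 6 What Can We Do If $\epsilon>\epsilon^*$?

In the setting of Theorem 2, raising the two-layer threshold by $u$ requires a path norm of $\exp(\exp(\Theta(u^2)))$. Enlarging a two-layer network is therefore an expensive remedy. One more layer reaches the optimal threshold at polynomial size, because it can test many coordinates separately and then require that all tests pass. Beyond $\epsilon_3$, most pairs of balls overlap and no architecture helps.

## 7 Conclusion

On Gaussian data, $\mathcal L_\infty$ adversarial training has an exact first-order critical point. It is set by depth and is insensitive to width over a very large range. Two questions remain open: whether the upper bound on $\epsilon^*$ in Theorem 2 holds with width in place of path norm, and whether SGD from a standard initialization reaches these thresholds.

## A Proofs

Section A.1 collects three elementary lemmas. Sections A.2 and A.3 deduce Theorems 1 and 2 from Theorems 3 and 4, which are proved in Sections A.4 and A.5. For vectors, $|\cdot|$ is the Euclidean norm.

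### A.1 Elementary Lemmas

**Lemma 1.** *Let $\|x\|_\infty\le2\epsilon-3\eta$ and $\|x'\|_\infty\le\epsilon-2\eta$. If $x'_k=(\epsilon-2\eta)\operatorname{sign}(x_k)$ wherever $x$ is large, then $\|x'-x\|_\infty\le\epsilon-\eta$.*

*Proof.* At a large coordinate, $|x_k|-(\epsilon-2\eta)$ lies in $[3\eta-\epsilon,\epsilon-\eta]$. At any other coordinate, $|x'_k-x_k|\le(\epsilon-2\eta)+\eta$. $\square$

**Lemma 2.** *Let $Q:\{0,1\}^K\to\mathbb R$ have degree at most $D$, with $K\ge20D^2$. Suppose $Q(0)\ge0$, and $Q(s)\le\tau$ for all $s\ne0$, where $\tau\ge0$. Then $Q(0)\le2\tau+\frac15\max|Q|$.*

*Proof.* Let $\bar Q(u)$ be the mean of $Q$ under independent Bernoulli($u$) bits. It has degree at most $D$, so Markov's inequality for polynomials gives $|\bar Q'|\le2D^2\max|Q|$ on $[0,1]$. Also, $\bar Q(1/K)\le Q(0)/e+\tau$. Hence $(1-1/e)Q(0)\le\tau+\frac1{10}\max|Q|$. $\square$

**Lemma 3.** *Let $f$ be continuous, $\tau\in\{0,1/n\}$, and $n'=o(n)$ a positive integer. Discard $o(n)$ samples. Suppose there is no $c$ such that $f>c+\tau$ on $n'$ of the remaining balls and $f<c-\tau$ on $n'$ others. Then, for some $c$, all but $o(n)$ balls contain a point where $|f-c|\le\tau$. For the losses of Assumption 1, $\widehat R(f,\epsilon)\ge\widehat R_{\rm const}-o(1)$, uniformly over such $f$.*

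*Proof.* Consider the intervals $f(\mathcal B_i)+[-\tau,\tau]$ of the remaining samples. By hypothesis, the $n'$-th largest left endpoint $c$ is at most the $n'$-th smallest right endpoint. So $c$ lies in all but $2n'$ intervals.

On these samples, the attacker can make the output equal to $c$ up to $1/n$. This error changes the logistic loss, or the square root of the mean square loss, by at most $1/n$. Removing $o(n)$ samples changes the best constant loss by $o(1)$. This follows from uniform continuity of the binary entropy for the logistic loss, and from Cauchy–Schwarz and the fourth moment bound for the square loss. $\square$

### A.2 Theorem 1

All events below have probability tending to 1.

*Part 1.* Let $J_i=\{k:x_{ik}\ge(2-\theta)\epsilon_2\}$. Its expected size is $d^{\theta-\theta^2/4+o(1)}$, so Chernoff's bound gives $|J_i|\ge d^{\theta/2}$ for all $i$. Put $w_i=1_{J_i}/|J_i|$. For $j\neq i$, conditionally on $x_i$, we have $w_i^\top x_j\sim N(0,1/|J_i|)$. Thus $w_i^\top x_j\le1$ for all $j\ne i$.

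It follows that $w_i^\top x\ge\epsilon_2$ on $\mathcal B_i$ and $w_i^\top x\le\epsilon_2-1$ on every other ball. The function
$$
(w_i^\top x-\epsilon_2+1)_+-(w_i^\top x-\epsilon_2)_+
$$
is $1$ on $\mathcal B_i$ and $0$ on the other balls. Linear combinations take arbitrary prescribed values on the balls.

*Part 2.* By monotonicity, take $\epsilon=(1+\theta)\epsilon_2$. Put $\eta=\frac23\theta\epsilon_2$, so that $2\epsilon-3\eta=\sqrt{2\log d}$. Since
$$
\mathbb P\big(\|x_i\|_\infty>\sqrt{2\log d}\big)=O(1/\sqrt{\log d}),
$$
only $o(n)$ samples exceed this bound. Discard them.

Let $\beta=\frac13\min(\theta^2/9,1/a)$. An entry is large with probability at most $e^{-\eta^2/2}\le d^{-3\beta}$. By Chernoff's bound, each coordinate has at most $nd^{-2\beta}$ large entries. Hence every set of $n'=\lceil nd^{-\beta}\rceil$ remaining samples is $(d^{-\beta},\eta)$-sparse. Theorem 3, applied to $f$ minus any constant, verifies the hypothesis of Lemma 3 with $\tau=0$.

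*Part 3.* Since $x_i-x_j\sim N(0,2I_d)$, all pairs satisfy $\|x_i-x_j\|_\infty\ge(2-\theta)\epsilon_3$. For $\epsilon\le(1-\theta)\epsilon_3$, the function
$$
\Big(1-\sum_k\big[(x_k-x_{ik}-\epsilon)_++(x_{ik}-x_k-\epsilon)_+\big]\Big)_+
$$
is therefore $1$ on $\mathcal B_i$ and $0$ on the other balls.

For $\epsilon\ge(1+\theta)\epsilon_3$, a given pair of balls is disjoint with probability $o(1)$. So only $o(n^2)$ pairs are disjoint. Apply Lemma 3 with $(n')^2$ larger than their number. $\square$

### A.3 Theorem 2

Write $\mu=\log W$. By monotonicity, it suffices to treat the two endpoints.

*Small attack.* Let $u=\frac15\sqrt{\log\mu}$ and $\epsilon=\epsilon_2+u$. Then $u\to\infty$ and $u\le\sqrt{\log d}/20$. Put $r=\lceil3e^{8u^2}\log n\rceil$.

The number of coordinates with $x_{ik}\ge2\epsilon_2-u$ is binomial with mean at least $e^{u\sqrt{\log d}}\gg r$. With probability tending to 1, every sample has at least $r$ such coordinates. Let $J_i$ be the first $r$. An independent Gaussian is below $-3u-1$ with probability at least $e^{-8u^2}$. So, except with probability $1/n$, for all $j\ne i$ some $k\in J_i$ has $x_{jk}\le-3u-1$.

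Let $\phi$ be the ramp rising from $0$ at $\epsilon_2-2u-1$ to $1$ at $\epsilon_2-2u$. Then $\prod_{k\in J_i}\phi(x_k)$ is $1$ on $\mathcal B_i$ and $0$ on the other balls. Sum these products with coefficients $y_i$ for the square loss, or $y_i\log n$ for the logistic loss. The coefficients have modulus at most $n$.

All balls lie in $[-d,d]^d$ with probability tending to 1. Extend $\phi$ from $[-d,d]$ to a $1$-Lipschitz function of period $4d$ with values in $[0,1]$. A Fejér mean of degree $(nd)^{O(1)}$ approximates it within $1/(2n^3r)$ and also takes values in $[0,1]$.

Substituting and expanding gives $(nd)^{O(r)}$ terms of the form $\cos(w^\top x+b)$, with coefficients and $\|w\|_1$ bounded by $(nd)^{O(1)}$. Replace each cosine by a piecewise linear interpolant. This gives a two-layer network with total error at most $1/n$, whose width and path norm are $(nd)^{O(r)}$. Finally,
$$
r\log(nd)=O(\mu^{8/25}\log^2d)=O(\mu^{8/25+2/3})=o(\mu),
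$$
so both are at most $W$.

*Large attack.* Let $\eta=6\sqrt{\log\mu}$ and $\epsilon=\epsilon_2+\frac32\eta$. The range of $\mu$ gives $\eta\le\epsilon/2$ and $(\eta/\epsilon)^2\ge1/\mu$. Discard the samples with $\|x_i\|_\infty>\sqrt{2\log d}$ as before.

An entry is large with probability at most $\mu^{-18}$, and $n\mu^{-18}\ge\mu^2\gg\log d$. With probability tending to 1, each coordinate therefore has at most $2n\mu^{-18}$ large entries. Every set of $n'=\lceil n/\mu\rceil$ remaining samples is then $(2\mu^{-17},\eta)$-sparse.

For $f\in\mathcal N_W$, apply Theorem 4 to $n(f-c)$ with parameter $\lceil2\mu\rceil$. Since $2\epsilon nW\le e^{2\mu}$, the hypothesis of Lemma 3 holds with $\tau=1/n$. $\square$

### A.4 Theorem 3

Throughout, $d$ is large in terms of $\beta$ and $\gamma$. Set
$$
L=\lceil2/\beta\rceil,\quad t=\lfloor d^{\beta/2}/2\rfloor,\quad \mu=\lfloor t^{1/(64L)}\rfloor,\quad H=e^\mu,\quad \eta'=2^{-L}\gamma,
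$$
$$
r=\mu^3,\quad q=D=\mu^5,\quad K=\mu^{11},\quad S=\mu^{12L},\quad \rho=\mu^{-8},\quad \sigma=\mu^{-10},\quad \delta=H^{-3}.
$$
We assume that $f$ has width at most $H$ and derive a contradiction. This proves the theorem with $c=\beta/(200L)$.

**Step 1: change of variables.** Draw $t$ points independently and uniformly from each of $I_+$ and $I_-$, and regard them as $2t$ indexed samples. More than $L$ of them are large at a given coordinate with probability at most $(2td^{-\beta})^{L+1}<1/d$. Fix a draw for which this happens at no coordinate.

A *pattern* $U$ assigns signs $U(i)$ to a nonempty set of at most $L$ samples, called its support. Write $U'\subseteq U$ when $U'$ is a restriction of $U$. There are $N\le(5t)^L$ patterns, a number polynomial in $\mu$. Let $\pi_k$, possibly empty, record the signs of the samples that are large at $k$. For $\zeta\in\mathbb R^N$, define
$$
\Psi(\zeta)_k=(\epsilon-2\eta)\sum_{U\subseteq\pi_k}\zeta_U,\qquad G=f\circ\Psi .
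$$
Then $G$ is a two-layer network of width at most $H$.

Let $T$ consist of $K$ samples from each class, to be chosen in Step 3. Let $\Lambda$ be the set of patterns supported in $T$. For $z\in[-1,1]^\Lambda$, define $\Delta(z)\in\mathbb R^N$ to be zero outside $\Lambda$ and
$$
\Delta(z)_U=\sum_{\emptyset\ne U'\subseteq U}(-1)^{|U|-|U'|}z_{U'}\qquad(U\in\Lambda).
$$
We have $\|\Delta(z)\|_\infty\le2^L$ and $\|\Delta(z)\|_1\le(10K)^L\le S/2$. Möbius inversion gives $\Psi(\Delta(z))_k=(\epsilon-2\eta)z_{\pi_k|T}$, where $z_\emptyset=0$.

Say that $z$ *selects* $i\in T$ if $z_U=U(i)$ for every $U\in\Lambda$ whose support contains $i$. Since $\|\Psi(\zeta)\|_\infty\le2^L\epsilon\|\zeta\|_\infty$, Lemma 1 gives
$$
z\text{ selects a sample from }I_\pm,\quad \|\zeta-\Delta(z)\|_\infty\le\eta'\quad\Longrightarrow\quad\pm G(\zeta)>0. \tag{1}
$$

**Step 2: removing cancellations.** The following decomposition does not depend on $T$.

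**Lemma 4.** *There are $M\le2H$ affine functions $h_j$ with unit gradients $w_j$, numbers $a_1\ge\dots\ge a_M\ge0$, and a function $\widetilde G=\ell+\sum_{j\le M}g_j$ with $\ell$ affine, such that for an absolute constant $C$:*

*(a) Each $g_j$ is a sum of at most two functions $\ell'(x)\phi(u^\top x)+\psi(u^\top x)$, with $\ell'$ affine and $\phi,\psi$ bounded. Moreover, $|g_j(x)|\le H^Ca_j(1+|x|)^2$ on $\mathbb R^N$.*

*(b) Each $g_j$ is affine on each of the two sets $\{|x|\le H,\ \pm h_j(x)>\delta\}$.*

*(c) If $|x|\le H$ and $G$ has a constant strict sign within Euclidean distance $\delta$ of $x$, then $\widetilde G(x)$ has that sign. If also $h_j(x)=0$, then $|\widetilde G(x)|\ge H^{-C}a_j$.*

*Proof.* Write $\lesssim$ for an inequality up to a factor $H^{O(1)}$. Absorb into $\ell$ the neurons that are affine on $\{|x|\le2H\}$, which does not change $G$ there. With positive probability, a random unit vector $\mathbf e$ satisfies $|w^\top\mathbf e|\ge|w|/H^2$ for every remaining weight vector $w$. Fix such an $\mathbf e$. Rescaling, using $(-u)_+=u_+-u$, and merging duplicates, we obtain
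$$
G=\ell+\sum_i c_i(u_i)_+ ,
$$
where the $u_i$ are distinct affine functions with $\nabla u_i^\top\mathbf e=1$, $1\le|\nabla u_i|\le H^2$ and $|u_i(0)|\le2H^3$.

For affine $u$, put $\|u\|=|u(0)|+|\nabla u|$. For $0<v\le H^{-6}$, join $i$ and $i'$ when $\|u_i-u_{i'}\|<v$. A *cluster* is a connected component for some such $v$. Clusters are nested or disjoint and include all singletons, so there are at most $2H$ of them.

For a cluster $A$, let $v_A$ be the largest $v\le H^{-6}$ for which $A$ is a component. Choose a representative $u_A$ among its members. If $A$ is not maximal, let $A^+$ be the smallest cluster strictly containing it. Both $A$ and $A^+$ have diameter at most $Hv_A$. Define
$$
\alpha_A=\sum_{i\in A}c_i,\qquad \beta_A=\sum_{i\in A}c_i(u_i-u_A),\qquad a_A=v_A^2|\alpha_A|+v_A\|\beta_A\|,
$$
$$
f_A=(\alpha_Au_A+\beta_A)\big(1[u_A>0]-1[u_{A^+}>0]\big),
$$
omitting the second indicator when $A$ is maximal. The indicators telescope along the clusters containing each $i$, so $G=\ell+\sum_Af_A$.

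Let $Y$ be uniform on the ball of radius $\delta/(8H^2)$, and independently let $\tau$ be uniform on $[-\delta/2,\delta/2]$. Put
$$
g_A(x)=\mathbb Ef_A(x+Y+\tau\mathbf e),\qquad h_A=u_A/|\nabla u_A|,
$$
and number the clusters by decreasing $a_A$. Then $\widetilde G(x)=\mathbb EG(x+Y+\tau\mathbf e)$.

(a) The stated form is immediate. If $A$ is maximal, then $v_A=H^{-6}$ and $|f_A(y)|\lesssim a_A(1+|y|)$. Otherwise, on the line $y+\mathbb R\mathbf e$, the function $f_A$ is supported on an interval of length at most $Hv_A(1+|y|)$. On this interval, $|u_A|$ is at most that length and $\beta_A$ is constant. Thus the integral of $|f_A|$ along the line is at most $H^2a_A(1+|y|)^2$. Averaging gives the bound.

(b) For $|x|\le H$, smoothing changes $u_A$ by at most $5\delta/8$. Also, $|u_A-u_{A^+}|\le\delta/8$ on $\{|y|\le 2H\}$. So when $|h_A(x)|>\delta$, the sign of $h_A(x)$ determines both indicators.

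(c) The sign claim is immediate. For a nonzero affine $u$ and a suitable $\kappa_0=H^{-O(1)}$,
$$
\mathbb P\big(|u(x+Y)|<\kappa_0\|u\|\big)\le H^{-3}.
$$
Indeed, if $|\nabla u|<\|u\|/(8H)$, then $|u(x+Y)|\ge\|u\|/2$. Otherwise, use that one-dimensional marginals of $Y$ have density $\lesssim1$. Hence, with probability at least $1/2$, the point $y=x+Y$ satisfies $|u(y)|\ge\kappa_0\|u\|$ for $u=\beta_A$ and for all $u=u_i-u_{i'}$.

Fix such a $y$ and suppose $h_A(x)=0$. The kinks of $\tau\mapsto G(y+\tau\mathbf e)$ lie at $\tau_i=-u_i(y)$. Those in $A$ lie in $[-\delta/4,\delta/4]$, span a length $\lesssim v_A$, and are at distance at least $\kappa_0v_A$ from the others. Take a smooth cutoff $\chi$ equal to $1$ at the kinks in $A$ and vanishing at distance $\kappa_0v_A$ or more from them, with $|\chi'|\lesssim v_A^{-1}$ and $|\chi''|\lesssim v_A^{-2}$. Apply
$$
\int G(y+\tau\mathbf e)\,\varphi''(\tau)\,d\tau=\sum_ic_i\varphi(\tau_i)
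$$
to $\varphi=\chi$ and to $\varphi=(-u_A(y)-\tau)\chi$. The right sides are $\alpha_A$ and $\beta_A(y)$, while $|\varphi''|\lesssim v_A^{-2}$ and $|\varphi''|\lesssim v_A^{-1}$, respectively. Therefore
$$
a_A\lesssim\int_{-\delta/2}^{\delta/2}|G(y+\tau\mathbf e)|\,d\tau .
$$
Average over $Y$ and use the constant sign of $G$. $\square$

**Step 3: random restriction.** Put $a_{M+1}=0$. Let $\mathcal E$ be the family of subspaces spanned by at most $r$ of the $w_j$, so $|\mathcal E|\le e^{2\mu^4}$. Write $P_E$ for the orthogonal projection onto $E$, and $\Pi_E=I-P_E$.

Call a pattern $U$ *heavy for $E$* if its coordinate vector satisfies $|P_Ee_U|>\mu^{-12}/S$. Let $T_E$ be the set of samples in $T$ that lie in the support of a heavy pattern. It increases with $E$.

Call a function of $z$ *local* if it is a finite sum of continuous functions, each depending only on the $z_U$ supported in some set of at most $DL$ samples.

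**Lemma 5.** *One can choose $T$ so that the following holds for every $E\in\mathcal E$. First, $|T_E|\le D$. Second, for all $|x_0|\le2H$ and $j^*\le M+1$, the function*
$$
F(\zeta)=\mathbb E\sum_{j\ge j^*}g_j\big(x_0+\Pi_E(\zeta+\sigma\mathbf g)\big),\qquad \mathbf g\sim N(0,I_N),
$$
*is such that $F(\Delta(z))$ is uniformly within $e^{-\mu^4}a_{j^*}$ of a local function.*

*Proof.* Choose $T$ uniformly. It contains any given $v$ samples with probability at most $(K/t)^v$. Since $\sum_U|P_Ee_U|^2\le r$, the heavy patterns involve at most $Lr\mu^{24}S^2$ samples. Thus
$$
\mathbb P(|T_E|\ge D)\le(Lr\mu^{24}S^2K/t)^D\le e^{-D},
$$
which permits a union bound over $\mathcal E$.

Consider the vector $(\partial_IF(\zeta))_I$, indexed by sets $I$ of $D$ distinct patterns. Composition with $\Pi_E$, translation and Gaussian averaging preserve the form in Lemma 4(a). The $D$-th derivative tensor of each resulting term is a combination of $(\Pi_Eu)^{\otimes D}$ and the symmetrization of $\Pi_E\nabla\ell'\otimes(\Pi_Eu)^{\otimes(D-1)}$. Hence our vector lies in a subspace of dimension at most $8H$ that depends on $E$, but not on $\zeta$, $x_0$, $j^*$ or $T$. Let $\lambda_E(I)$ be the diagonal entries of the orthogonal projection onto this subspace. They sum to at most $8H$.

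Call $I$ *wide* if its patterns together involve at least $D$ samples. The expected sum of $\lambda_E(I)$ over all $E$ and all wide $I\subseteq\Lambda$ is at most $8H|\mathcal E|(K/t)^D$. By Markov's inequality, we can fix $T$ satisfying the first claim and $\lambda_E(I)\le(eK/t)^D$ for all these $E$ and $I$.

By Gaussian integration by parts, $\sigma^D\partial_IF(\zeta)$ is the inner product of the integrand defining $F$ with $\prod_{U\in I}\mathbf g_U$. These products are orthonormal. By Bessel's inequality and Lemma 4(a), the derivative vector has norm at most $\sigma^{-D}H^{O(1)}a_{j^*}$ when $\|\zeta\|_\infty\le2^L$. For such $\zeta$ and wide $I\subseteq\Lambda$, it follows that
$$
|\partial_IF(\zeta)|\le(eK/t)^{D/2}\sigma^{-D}H^{O(1)}a_{j^*}. \tag{2}
$$

Now take $\zeta=\Delta(z)$, and let $\zeta_A$ keep only the coordinates in $A$. For disjoint $I,A\subseteq\Lambda$, put
$$
[I,A]=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}F(\zeta_{A\cup I'}).
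$$
Let $A_0$ consist of the patterns in $A$ that involve only samples already involved in $I$. List the other patterns in $A$ as $U_1,U_2,\dots$. Telescoping gives
$$
[I,A]=[I,A_0]+\sum_i\big[I\cup\{U_i\},\ A_0\cup\{U_1,\dots,U_{i-1}\}\big].
$$
Starting from $F(\zeta)=[\emptyset,\Lambda]$, expand the terms in the sum repeatedly until $|I|=D$. The terms $[I,A_0]$ are local. Every remaining $I$ is wide, because each added pattern involves a new sample. Each ordered $D$-tuple of patterns occurs at most once, and $|[I,A]|\le\prod_{U\in I}|\zeta_U|\cdot\sup|\partial_IF|$. By (2), the remaining terms total at most
$$
\big(S\sigma^{-1}\sqrt{eK/t}\,\big)^DH^{O(1)}a_{j^*}\le e^{-\mu^4}a_{j^*}.\qquad\square
$$

**Step 4: finding a slice.** Let $Z(E,z^\circ)$ be the set of $z\in[-1,1]^\Lambda$ that agree with $z^\circ$ on all patterns supported in $T_E$. For such $z$, the vector $\Delta(z)-\Delta(z^\circ)$ vanishes on heavy patterns, so
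$$
|P_E(\Delta(z)-\Delta(z^\circ))|\le\mu^{-12}. \tag{3}
$$

**Lemma 6.** *There are $E\in\mathcal E$, $Z=Z(E,z^\circ)$, $x_0$ and $j^*\le M+1$ such that $X(z)=x_0+\Pi_E\Delta(z)$ satisfies, for all $z\in Z$:*

*(i) $\|X(z)-\Delta(z)\|_\infty\le\eta'/2$;*

*(ii) $|h_j(X(z))|>\delta+\frac\rho2|\Pi_Ew_j|$ for all $j<j^*$;*

*(iii) $h_{j^*}(X(z))=0$ if $j^*\le M$.*

*Proof.* We use the standard subspace embedding bound (Achlioptas, 2003; Sarlós, 2006). For an $N\times q$ matrix $\Gamma_0$ of independent signs and a fixed subspace of dimension at most $r$, the inequality $|\Gamma_0^\top w|\ge\frac12\sqrt q|w|$ holds on the whole subspace with probability at least $1-2e^{Cr-q/C}$. After a union bound and rescaling, we obtain $\Gamma$ such that
$$
\|\Gamma\omega\|_\infty\le\tfrac{\eta'}4|\omega|\quad(\omega\in\mathbb R^q),\qquad
|\Gamma^\top w|\ge\tfrac{\eta'}8|w|\quad(w\in E\in\mathcal E).
$$

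*The state.* We maintain $E$, $Z$, $x_0$, and a convex body $\Omega$ inside the unit ball of $\mathbb R^q$. The body is full-dimensional in a translate of $(\Gamma^\top E)^\perp$. The current points are
$$
X(\omega,z)=x_0+\Gamma\omega+\Pi_E\Delta(z),\qquad \omega\in\Omega,\ z\in Z.
$$
Let $v(\Omega)\le1$ be the volume of $\Omega$ divided by that of the unit ball of the same dimension. Initially $E=\{0\}$, $x_0=0$, $Z=[-1,1]^\Lambda$, and $\Omega$ is the unit ball.

If $w_j\in E$, then $h_j$ is constant on the current points. Otherwise, provided $\dim E<r$, the projection of $\Gamma^\top w_j$ onto $(\Gamma^\top E)^\perp$ has length at least $\frac{\eta'}8|\Pi_Ew_j|$. Denote its direction by $n_j$. If $\omega$ is uniform on $\Omega$ and $\Omega'=\Omega\cap\{n_j^\top\omega=c\}$, then
$$
\text{the density of }n_j^\top\omega\text{ at }c\text{ is at most }\sqrt q\,v(\Omega')/v(\Omega). \tag{4}
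$$
This holds because the ratio of unit ball volumes in dimensions $q'-1$ and $q'$ is at most $\sqrt{q'}$.

To *slice* at $\Omega'$ with anchor $z^\circ\in Z$, replace the state by
$$
E'=E+\mathbb Rw_j,\qquad Z(E',z^\circ)\subseteq Z,\qquad x_0+(\Pi_E-\Pi_{E'})\Delta(z^\circ),\qquad\Omega'.
$$
Each surviving point moves by $(P_{E'}-P_E)(\Delta(z^\circ)-\Delta(z))$. This vector lies in $E^\perp$, vanishes at $z=z^\circ$, and has length at most $\mu^{-12}$ by (3).

*Binary search.* Start with $j_-=0$ and $j_+=M+1$. While $j_+>j_-+1$, perform round $l=1,2,\dots$ as follows. Put $j_0=\lfloor(j_-+j_+)/2\rfloor$ and $\delta_l=4^{-l}/\mu$.

First, as long as some slice at least doubles $v(\Omega)$, perform it with any anchor. By (4), afterwards every $n_j^\top\omega$ has density at most $2\sqrt q$. Next, for $j_-<j\le j_0$, define
$$
\Omega_j^\pm=\{\omega\in\Omega:\ \pm h_j(X(\omega,z))>\delta_l\text{ for all }z\in Z\}.
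$$
If $w_j\notin E$, these sets are cut from $\Omega$ by disjoint halfspaces normal to $n_j$.

*Case A: for each such $j$, one of $\Omega_j^\pm$ has relative volume at least $1-1/(4H)$.* Intersect these sets and take the closure. At least half the volume remains, so the marginal densities are at most $4\sqrt q$. In each direction $n_j$, the centroid is therefore at least $1/(8\sqrt q)$ from both ends of the range. Shrink the body about its centroid by the factor $1-1/q$. Since $\eta'/(64q^{3/2})\ge\rho$, all current points now satisfy
$$
|h_j(X(\omega,z))|\ge\delta_l+\rho|\Pi_Ew_j|\qquad(j_-<j\le j_0). \tag{5}
$$
Set $j_-=j_0$. The value $v(\Omega)$ has fallen by a factor of at most $8$.

*Case B: for some such $j$, both sets have relative volume below $1-1/(4H)$.* If $w_j\in E$, then $h_j$ is a constant of modulus at most $\delta_l$ on the current points.

Otherwise, by continuity, some section $\Omega'$ normal to $n_j$ misses both sets and leaves relative volume at least $1/(4H)$ on each side. By Brunn's theorem, the marginal density is unimodal. Its support has length at most $2$, so its value at this section is at least $1/(8H)$. By (4), $v(\Omega')\ge v(\Omega)/(8H\sqrt q)$. On $\Omega'$, the value $h_j(X(\omega,z))$ does not depend on $\omega$. Since $Z$ is connected, it has modulus at most $\delta_l$ at some $z^\circ\in Z$. Slice with this anchor. Again, $h_j$ is now a constant of modulus at most $\delta_l$.

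In either situation, translate $x_0$ by at most $\delta_l$ along $w_j$ to make this constant zero. Set $j_+=j$.

*Verification.* There are at most $2\mu$ rounds, and each loses a factor of at most $e^{2\mu}$ in $v$. Since $v\le1$, at any time there have been at most $6\mu^2$ doubling slices. The total number of slices is thus at most $7\mu^2<r$, and the procedure is well defined.

At termination, put $j^*=j_+$, fix any $\omega\in\Omega$, and absorb $\Gamma\omega$ into $x_0$. All slices together move a point by at most $7\mu^{-10}\le\rho/2$, and all translations by at most $1/\mu$. This proves (i).

Each $j<j^*$ satisfied (5) in some round $l$. Later slices move points orthogonally to the subspace $E$ of that round, so they use at most half of the second term in (5). Later translations total at most $\delta_l/3$. Since $\frac23\delta_l>\delta$ and $|\Pi_Ew_j|$ only decreases, (ii) follows.

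After the last occurrence of Case B, points move only orthogonally to $w_{j^*}$. This proves (iii). $\square$

**Step 5: contradiction.** Take the objects of Lemma 6, for which $|x_0|\le2H$. Let $\xi=\sigma\Pi_E\mathbf g$. Let $\mathcal G$ be the event that $\|\xi\|_\infty\le\eta'/4$ and $|w_j^\top\xi|\le\frac\rho2|\Pi_Ew_j|$ for all $j$. Gaussian tail bounds give $\mathbb P(\mathcal G^c)\le e^{-\mu^3}$. Define
$$
P(z)=\mathbb E\big[\widetilde G(X(z)+\xi)\,1_{\mathcal G}\big],\qquad z\in Z.
$$

On $\mathcal G$ we have $|X(z)+\xi|\le H$. By (ii), connectedness of $Z$, and Lemma 4(b), the terms $\ell$ and $g_j$ with $j<j^*$ contribute an affine function of $z$. By Cauchy–Schwarz and Lemma 4(a), the other terms contribute $F(\Delta(z))$ up to an error of $e^{-\mu^3/2}H^{O(1)}a_{j^*}$. Lemma 5 therefore gives a local function $Q$ with
$$
|P-Q|\le\tau:=e^{-\mu^2}a_{j^*}\quad\text{on }Z.
$$
If $z\in Z$ selects a sample from $I_\pm$, then (1), (i), (iii) and Lemma 4(c) give
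$$
\pm P(z)>0,\qquad |P(z)|\ge\tfrac12H^{-C}a_{j^*}. \tag{6}
$$
Here we used that the construction puts $w_{j^*}$ in $E$ when $j^*\le M$, so that $w_{j^*}^\top\xi=0$.

Let $z^*$ maximize $|Q|$ on $Z$. By symmetry, assume $Q(z^*)\ge0$. Let $J$ be the set of negative samples in $T\setminus T_E$, so $|J|\ge K-D\ge20(DL)^2$. For $s\in\{0,1\}^J$, set $z(s)_U=U(i)$, where $i$ is the first member of $J$ in the support of $U$ with $s_i=1$. If there is no such $i$, set $z(s)_U=z^*_U$.

Then $z(s)\in Z$, and $Q(z(s))$ has degree at most $DL$ in $s$. For $s\ne0$, the point $z(s)$ selects the first $i$ with $s_i=1$, so $Q(z(s))\le\tau$. Lemma 2 gives $\max_Z|Q|\le2.5\tau$, and hence $\max_Z|P|\le3.5\tau$. This contradicts the first inequality in (6) if $a_{j^*}=0$, and the second if $a_{j^*}>0$. $\square$

### A.5 Theorem 4

Notation is reset in this section. Suppose $2\epsilon\|f\|\le e^\mu$, and put
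$$
K=80\mu^2,\qquad \lambda=\frac{\eta}{8\epsilon\mu},\qquad \delta=\frac{\lambda}{20K\mu},\qquad t=\Big\lceil\frac{16K\mu}{\delta^2}\Big\rceil,\qquad N=\mu t .
$$
Then $N=O(\mu^{12}\epsilon^2/\eta^2)$, so $Np\le1/3$ if $C$ is large enough.

**Step 1: a Fourier representation.** On the cube $[-\epsilon,\epsilon]^d$, clipping each bias to $|b_j|\le\epsilon\|w_j\|_1$ changes $f$ only by a constant. For $|u|\le A$, we have $u_+=A(1-|u-A|/A)_+$. The tent function $(1-|v|)_+$ is the Fourier transform of a probability density. Taking $A=2\epsilon\|w_j\|_1$ for each neuron, we find that on the cube $f$ agrees with
$$
\widetilde f(x)=c_0+\operatorname{Re}\int e^{\mathrm iw^\top x}\,d\nu(w),
$$
where $\nu$ is a complex measure of total variation at most $e^\mu$. By Lemma 1, $f$ takes both signs on the cube. Thus $|c_0|\le e^\mu$, and $|\widetilde f|\le2e^\mu$ everywhere.

**Step 2: overwriting and noise.** Draw $N$ independent samples in $\mu$ consecutive blocks of size $t$. Even blocks are drawn uniformly from $I_+$, and odd blocks from $I_-$. Since $d(Np)^{\mu+1}<1$, we can fix a draw in which at most $\mu$ samples are large at each coordinate.

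For $s\in\{0,1\}^N$, call $i$ *active* if $s_i=1$. Set $x(s)_k=(\epsilon-2\eta)\operatorname{sign}(x_{ik})$ for the last active $i$ that is large at $k$, and $x(s)_k=0$ if there is none. Extend $x(s)$ multilinearly. Each coordinate depends on at most $\mu$ bits.

With independent standard Gaussians $g_U$, define
$$
\xi(s)=\sum_{\emptyset\ne U\subseteq[N]}\lambda^{|U|}g_U\,\partial_Ux(s),\qquad P(s)=\mathbb E\widetilde f(x(s)+\xi(s)).
$$
For Boolean $s$, we have $|\partial_Ux(s)_k|\le2^{|U|}\epsilon$. Each coordinate of $\xi(s)$ therefore has variance at most
$$
\epsilon^2\big((1+4\lambda^2)^\mu-1\big)\le\eta^2/(8\mu).
$$
So $\|\xi(s)\|_\infty\le\eta$ except with probability $2e^{-3\mu}$. On this event, Lemma 1 places $x(s)+\xi(s)$ in the cube and in the ball of the last active sample. If that sample lies in block $l$, then
$$
(-1)^lP(s)\ge3/4. \tag{7}
$$

**Step 3: polynomial approximation.** Fix a frequency $w$, and put
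$$
u(s)=w^\top x(s),\qquad V(s)=\sum_{U\ne\emptyset}\lambda^{2|U|}(\partial_Uu(s))^2,\qquad F_w(s)=e^{\mathrm iu(s)-V(s)/2}.
$$
Then $F_w$ is entire, and $P=c_0+\operatorname{Re}\int F_w\,d\nu$.

Call a nonempty set $A\subseteq[N]$ *heavy at $s$* if
$$
\sum_{U\supseteq A}\lambda^{2|U|}(\partial_Uu(s))^2>\delta^{2|A|}V(s).
$$
Since $\deg u\le\mu$, there are at most $(\mu/\delta^2)^v$ heavy sets of size $v$.

Let $T$ contain $K$ uniformly chosen indices from each block, and set all bits outside $T$ to zero. Build a decision tree as follows. At each node, let $s$ contain the answers so far and zeros elsewhere. If some set of unqueried indices in $T$ is heavy at $s$, query all bits of the first such set. Otherwise, stop.

A path with $v$ queries is specified by a sequence of disjoint heavy sets and their answers. Counting the sizes, the sets and the answers, there are at most $(4\mu/\delta^2)^v$ such sequences, regardless of $T$. Each is contained in $T$ with probability at most $(K/t)^v$. Hence the tree has a path with at least $\mu$ queries with probability at most
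$$
\sum_{v\ge\mu}4^{-v}=\tfrac43\,4^{-\mu}.
$$

Consider a leaf $s$. Let $y$ be a complex vector supported on the unqueried part of $T$, with $|y_i|\le4$. Write $\mathbf v(s)=(\lambda^{|U|}\partial_Uu(s))_U$, including $U=\emptyset$. Multilinearity gives
$$
\partial_Uu(s+y)=\sum_{A\cap U=\emptyset}y^A\,\partial_{U\cup A}u(s).
$$
No set of unqueried indices in $T$ is heavy, so
$$
|\mathbf v(s+y)-\mathbf v(s)|\le\big((1+4\delta/\lambda)^{K\mu}-1\big)\sqrt{V(s)}\le\tfrac14\sqrt{V(s)}.
$$
Thus $|\operatorname{Im}u(s+y)|\le\frac14\sqrt{V(s)}$ and $\operatorname{Re}V(s+y)\ge\frac7{16}V(s)$. These imply $|F_w(s+y)|\le2$. By Cauchy's estimate, the Taylor polynomial of degree $\mu$ approximates $F_w(s+y)$ within $\frac23\,4^{-\mu}$ for Boolean $y$.

If all paths have fewer than $\mu$ queries, multiply these Taylor polynomials by the indicators of their leaves and add them. The result has degree at most $2\mu$. Otherwise, use the zero polynomial, whose error is at most $1$. Integrating over $w$ and averaging over $T$, we obtain a set $T$ and a real polynomial $Q$ of degree at most $2\mu$ such that
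$$
|P-Q|\le2e^\mu4^{-\mu}\le1/4\quad\text{on }\{0,1\}^T .
$$

**Step 4: growth across blocks.** By (7), $(-1)^lQ(s)\ge1/2$ whenever the last active sample of $s$ lies in block $l$. Given such an $s$ with $l<\mu$, apply Lemma 2 with $\tau=0$ to $(-1)^lQ$, as a function of the $K$ bits in block $l+1$. It shows that some nonzero assignment of those bits multiplies $|Q|$ by at least $5$.

Starting in block 1 and iterating gives $\max|Q|\ge5^{\mu-1}/2$. For large $\mu$, this contradicts $\max|Q|\le2e^\mu+1$. $\square$
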